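# Kernel-based Learning for Safe Control under Incomplete Observations: A Sharp Ultimate Bound without a Small-Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study tracking of a bounded reference by a high-order discrete-time system with an unknown Lipschitz nonlinearity and unconstrained input. Only the first state is measured, with noise bounded by $\bar v$. Yang et al. obtained an ultimate error bound that requires a small-gain condition and grows with the error of kernel ridge regression. We remove both limitations. For every Lipschitz constant, our controller achieves an ultimate output error of at most $R+\bar v$, up to a tolerance set by the design parameters. The prediction radius $R$ does not depend on the training data. For continuously differentiable dynamics and a disturbance bound that is a positive multiple of $\bar v$, the radius equals the optimal error with a *known* model up to $o(\bar v)$ as $\bar v\to0$. For every order $n\ge2$, disturbance-free examples show that no deterministic controller can guarantee a smaller multiple of $R+\bar v$. A second controller attains the corresponding bound for the largest radius in a finite model set, with logarithmically many violations in the size of that set.

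**Key Words:** Learning-based control, kernel ridge regression, output feedback, bounded noise, performance limits

## 1 Introduction

Learned models can be used in safety-critical control only if their effect on the closed loop is quantified. Kernel ridge regression (KRR) suits this purpose because its error admits deterministic bounds [1, 2]. The task becomes harder when the state must be reconstructed from a noisy output, since the model is then trained and evaluated at uncertain points.

Yang et al. [1] combined KRR with a linear observer. Their Theorem 1 bounds the ultimate tracking and observation errors by a multiple of $\sqrt2\beta\bar P+\|\boldsymbol\theta\|\bar v$, where $\beta\bar P$ bounds the regression error and $\boldsymbol\theta$ is the observer gain. It requires

$$\xi_0=\underline\lambda(\mathbf Q)-2\sqrt2L_f\|\tilde{\mathbf A}^T\mathbf P\|-2L_f^2\|\mathbf P\|>0,\tag{1}$$

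where $\tilde{\mathbf A}$ is the Schur matrix of the error dynamics and $\tilde{\mathbf A}^T\mathbf P\tilde{\mathbf A}-\mathbf P=-\mathbf Q$. Since $\mathbf P\succeq\mathbf Q$, this restricts the Lipschitz constant of the nonlinearity to $L_f<1/\sqrt2$. Among later kernel-based output-feedback designs, [3] gives guarantees for noise-free data, and [4] merges noise and approximation error into one uncertainty bound.

Online learning can remove the initial model error. With state measurements, this has been achieved by nearest-neighbor estimation [5], Lipschitz interpolation [6] and consistent model chasing [7]. Asymptotically optimal adaptive tracking is available for linear nominal models [8]. Set-membership methods predict from windows of noisy data by taking the midpoint of the consistent values [9, 10]. We know of no result, however, that determines how much ultimate accuracy is lost when a nonparametric plant with a noisy output is unknown.

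In this paper, we show that one additional noise bound suffices beyond the prediction radius of the plant, and that it cannot be saved in general. KRR keeps the state in a tube around the reference, while an online estimator removes the regression error from the ultimate bound (Theorem 1). A second estimator bounds the number of violations (Theorem 2), and lower bounds establish sharpness (Theorem 3). We borrow midpoint estimation from [6, 9], the recurrence of bounded data from [5], multiplicative weights from [11], multi-step predictive cancellation from [12], and indistinguishable pairs from optimal recovery [13].

## 2 Preliminaries

### 2.1 System Description and Objective

Consider the system

$$\begin{aligned}x_i(t_{k+1})&=x_i(t_k)+Tx_{i+1}(t_k),\qquad i=1,\dots,n-1,\\ x_n(t_{k+1})&=f(\mathbf x(t_k))+u(t_k)+T^{1-n}d_k,\\ y_k&=x_1(t_k)+v_k,\end{aligned}\tag{2}$$

with arbitrary sequences $|v_k|\le\bar v$ and $|d_k|\le\bar d$, whose bounds are known. The system of [1] is the case $\bar d=0$. The known, bounded reference $\mathbf s(t_k)$ obeys the first line of (2). A controller is a deterministic rule that maps $y_0,\dots,y_k$ to $u(t_k)\in\mathbb R$. The objective is to make the tracking error $\mathbf e=\mathbf x-\mathbf s$ and the observation error $\hat{\mathbf e}=\hat{\mathbf x}-\mathbf x$ ultimately small.

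**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is Lipschitz with a known constant $L_f$. A function $\mu$ and a number $\epsilon_0$ with $\sup|f-\mu|\le\epsilon_0$ are known.

Neither constant needs to be small. Section 2.2 derives this assumption from those of [1].

Write $p_k=x_1(t_k)$ and $\sigma_k=s_1(t_k)$. For any scalar sequence, a bold letter denotes $n$ consecutive entries, as in $\mathbf p_k=[p_k,\dots,p_{k+n-1}]^T$. Since $T^{i-1}x_i$ is the $(i-1)$-th forward difference of $p$, we have $\mathbf p_k=\mathbf O\mathbf x(t_k)$ for an invertible matrix $\mathbf O$. We measure errors in the norm $\|\mathbf x\|_O=\|\mathbf O\mathbf x\|_\infty$, which satisfies

$$|x_i|\le(2/T)^{i-1}\|\mathbf x\|_O,\qquad\|\mathbf x\|\le c_T\|\mathbf x\|_O,\qquad c_T^2=\sum_{i=0}^{n-1}(2/T)^{2i}.\tag{3}$$

With $\tilde u_k=T^{n-1}u(t_k)$, system (2) becomes

$$p_{k+n}=\tau_k+\tilde u_k,\qquad\tau_k=g(\mathbf p_k)+d_k,\qquad y_k=p_k+v_k,\tag{4}$$

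where $g=g_f$ and

$$g_f(\mathbf p_k)=T^{n-1}f(\mathbf O^{-1}\mathbf p_k)-\sum_{i=1}^{n-1}(-1)^i\binom{n-1}{i}p_{k+n-i}.$$

Every Lipschitz $g$ arises in this way. Fix a known Lipschitz constant $\ell\ge1$ of $g$ for $\|\cdot\|_\infty$, such as $2^{n-1}+T^{n-1}c_TL_f$, and put

$$\Gamma(a,b)=\ell^na+b\sum_{i=0}^{n-1}\ell^i.$$

**Lemma 1.** If $|\delta_i|\le a$ and $|\delta_{i+n}|\le\ell\|\boldsymbol\delta_i\|_\infty+b$ for $k-n<i\le k$, then $|\delta_i|\le\Gamma(a,b)$ for $k-n<i\le k+n$.

*Proof.* The numbers $a_0=a$, $a_{j+1}=\ell a_j+b$ are nondecreasing, and $a_n=\Gamma(a,b)$. Induction gives $|\delta_{k+j}|\le a_j$. ∎

The next quantity measures how far two trajectories can separate in $n$ steps when their last $m+1$ measurements cannot tell them apart.

**Definition 1.** Let $h$ be $\ell$-Lipschitz and $k\ge m\ge n-1$. Define $\varrho_{m,k}(h;a,b,c)$ as the supremum of $|\delta_{k+n}|/2$ over all sequences $(q_i)_{i=k-m}^{k+n-1}$ and $(\delta_i)_{i=k-m}^{k+n}$ such that $|q_i-\sigma_i|\le c$ throughout and

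$$|\delta_i|\le2a,\qquad|\delta_{i+n}-h(\mathbf q_i+\boldsymbol\delta_i)+h(\mathbf q_i)|\le2b,\qquad k-m\le i\le k.\tag{5}$$

With $\Gamma_\varepsilon=\Gamma(\bar v+\varepsilon,\bar d+\varepsilon)$, the *prediction radius* $R$ is given by

$$R_{m,\varepsilon}=\limsup_{k\to\infty}\varrho_{m,k}(g;\bar v+\varepsilon,\bar d+\varepsilon,3\Gamma_\varepsilon),\qquad R=\inf_{m\ge n-1,\ \varepsilon>0}R_{m,\varepsilon}.$$

By Lemma 1, every $\delta$ satisfying (5) is bounded by $2\Gamma(a,b)$. Hence

$$\varrho_{m,k}(h;a,b,c)\le\Gamma(a,b)\quad\text{for all }c\le\infty.\tag{6}$$

Moreover, $R_{m,\varepsilon}$ decreases to $R$ as $m\to\infty$ and $\varepsilon\to0$. Neither quantity involves $\mu$ or $\epsilon_0$.

### 2.2 Kernel Ridge Regression

In [1], $f$ belongs to the reproducing kernel Hilbert space (RKHS) of a kernel $\kappa$ on a compact set $\mathbb X$, has norm $\|f\|_\kappa\le B$, and is $L_f$-Lipschitz. The data are $N$ values $\mathbf z$ of $f$, with errors at most $\bar w$. Let $\mathbf K$ be the Gram matrix, $\mathbf k(\cdot)$ the kernel vector, and $\mathbf K_w=\mathbf K+N\bar w^2\mathbf I$.

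**Lemma 2** ([1, Lemma 2]). The estimate $\mu=\mathbf k^T\mathbf K_w^{-1}\mathbf z$ satisfies $|f-\mu|\le\beta P$ on $\mathbb X$, where

$$P^2(\mathbf x)=\kappa(\mathbf x,\mathbf x)-\mathbf k^T(\mathbf x)\mathbf K_w^{-1}\mathbf k(\mathbf x),\qquad\beta^2=B^2-\mathbf z^T\mathbf K_w^{-1}\mathbf z+1.$$

Apply to both $f$ and $\mu$ the McShane extension $h\mapsto\inf_{\mathbf x'\in\mathbb X}(h(\mathbf x')+L_f\|\cdot-\mathbf x'\|)$. It produces $L_f$-Lipschitz functions, preserves $f$ on $\mathbb X$, and does not increase uniform distances. Thus Assumption 1 holds with $\epsilon_0=\beta\bar P$, where $\bar P=\sup_{\mathbb X}P$, and trajectories in $\mathbb X$ are unaffected. Without data, one can take $\mu=0$ and $\epsilon_0=B\sup_{\mathbb X}\sqrt{\kappa(\mathbf x,\mathbf x)}$.

We use $\mu$ in a predictor that restarts at every time $k\ge n-1$. Set $\tilde p_i=y_i$ for $k-n<i\le k$, and compute

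$$\tilde p_{i+n}=g_\mu(\tilde{\mathbf p}_i)+\tilde u_i\quad(k-n<i<k),\qquad\tilde\tau_k=g_\mu(\tilde{\mathbf p}_k).$$

**Lemma 3.** For any inputs, $|\tau_k-\tilde\tau_k|\le E:=\Gamma(\bar v,\bar d+T^{n-1}\epsilon_0)$.

*Proof.* We have $|g(\mathbf p_i)-g_\mu(\tilde{\mathbf p}_i)|\le\ell\|\mathbf p_i-\tilde{\mathbf p}_i\|_\infty+T^{n-1}\epsilon_0$. Apply Lemma 1 with $\delta_i=p_i-\tilde p_i$ for $i<k+n$ and $\delta_{k+n}=\tau_k-\tilde\tau_k$. ∎

## 3 Learning-based Safe Control with Online Correction

### 3.1 Data Acquisition and Analysis

Choose a window length $m\ge n-1$ and a resolution $\varepsilon>0$. For $k\ge m$, form the regressor and label

$$\psi_k=(y_{k-m},\dots,y_k,\tilde u_{k-m},\dots,\tilde u_{k-1}),\qquad z_k=y_{k+n}-\tilde u_k=\tau_k+v_{k+n}.$$

The label becomes available at time $k+n$. Partition $\mathbb R^{2m+1}$ into a grid of half-open cubes of side $2\varepsilon$, called cells.

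> **Algorithm 1: Midrange estimate at time $k$**
>
> 1. Let $I_k$ consist of the times $j\in[m,k-n]$ for which $\psi_j$ lies in the cell of $\psi_k$. For $k<m$, let $I_k=\emptyset$.
> 2. If $I_k=\emptyset$, return $c_k=\tilde\tau_k$.
> 3. Otherwise, return $c_k=(z_k^-+z_k^+)/2$, where $z_k^-=\min_{j\in I_k}z_j$ and $z_k^+=\max_{j\in I_k}z_j$.

Only two labels need to be stored per visited cell. For $I_k\ne\emptyset$, let $o_k$ denote the distance from $z_k$ to $[z_k^-,z_k^+]$.

**Lemma 4.** Let $k\ge m$, and suppose that $|p_i-\sigma_i|\le c\le\infty$ for $k-m\le i<k+n$. Put $\varrho=\varrho_{m,k}(g;\bar v+\varepsilon,\bar d+\varepsilon,c)$. Then $|\tau_j-\tau_k|\le2\varrho$ whenever $\psi_j$ and $\psi_k$ share a cell. If $I_k\ne\emptyset$, then

$$|\tau_k-c_k|\le\varrho+\bar v+o_k/2.\tag{7}$$

*Proof.* Take $q_i=p_i$ and $\delta_i=p_{i+j-k}-p_i$ for $k-m\le i<k+n$, and take $\delta_{k+n}=\tau_j-\tau_k$. Corresponding entries of the two regressors differ by at most $2\varepsilon$. Hence $|\delta_i|\le2\bar v+2\varepsilon$ for $i\le k$.

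For $i<k$, the second expression in (5) is an input difference plus a disturbance difference, so it is at most $2\varepsilon+2\bar d$. For $i=k$, it equals $|d_j-d_k|$. Definition 1 now gives the first claim.

Comparing $\tau_k$ with the smallest stored label, and then with its own label, yields

$$\tau_k\le z_k^-+\bar v+2\varrho,\qquad\tau_k\le z_k+\bar v\le z_k^++o_k+\bar v.$$

The average of these inequalities is $\tau_k\le c_k+\varrho+\bar v+o_k/2$. The lower bound is symmetric. ∎

Using a single stored label would give $2\varrho+\bar v$. The midrange halves the first term at the cost of the overshoot $o_k$, which vanishes without any excitation condition.

**Lemma 5.** If $(\psi_k)$ is bounded, then $I_k\neq\emptyset$ for all large $k$, and $\sum_ko_k<\infty$.

*Proof.* Only finitely many cells are visited. Fix a cell and a residue class modulo $n$, and let $k_1<k_2<\cdots$ be the corresponding visits. Then $I_{k_{i+1}}\supseteq I_{k_i}\cup\{k_i\}$, so only $I_{k_1}$ can be empty.

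Adjoining $z_{k_i}$ lengthens the stored interval by $o_{k_i}$, and the interval at the next visit contains the enlarged one. By Lemma 4 and (6), all labels of the cell lie in an interval of length $2\Gamma_\varepsilon+2\bar v$. This length therefore bounds $\sum_io_{k_i}$. Summing over cells and residue classes completes the proof. ∎

### 3.2 Tracking Control with Performance Guarantee

The inputs for $k<n-1$ are arbitrary. For $k\ge n-1$, let $\hat\tau_k$ be the projection of $c_k$ onto $[\tilde\tau_k-E,\tilde\tau_k+E]$, and apply

$$u(t_k)=T^{1-n}(\sigma_{k+n}-\hat\tau_k).\tag{8}$$

The state observer is

$$\hat p_{k+n}=\hat\tau_k+\tilde u_k,\qquad\hat{\mathbf x}(t_k)=\mathbf O^{-1}\hat{\mathbf p}_k.\tag{9}$$

The law (8) places this estimate on the reference, so $\hat{\mathbf e}(t_k)=-\mathbf e(t_k)$ for $k\ge2n-1$.

**Theorem 1.** Consider (2) under Assumption 1, with a bounded reference. Apply (8) and (9) with Algorithm 1, for any $m\ge n-1$ and $\varepsilon>0$. For every initial state and all admissible noise and disturbance sequences, all signals are bounded and

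$$\|\mathbf e(t_k)\|_O=\|\hat{\mathbf e}(t_k)\|_O\le2E\qquad\text{for all }k\ge2n-1.\tag{10}$$

Furthermore,

$$\limsup_{k\to\infty}\|\mathbf e(t_k)\|_O=\limsup_{k\to\infty}\|\hat{\mathbf e}(t_k)\|_O\le R_{m,\varepsilon}+\bar v\le\Gamma_\varepsilon+\bar v.\tag{11}$$

The Euclidean errors obey the same bounds multiplied by $c_T$.

*Proof.* Equations (4) and (8) give $p_{k+n}-\sigma_{k+n}=\tau_k-\hat\tau_k$. By Lemma 3, the projection interval contains $\tau_k$. Consequently,

$$|p_{k+n}-\sigma_{k+n}|\le\min\{2E,\ |\tau_k-c_k|\},\qquad k\ge n-1.\tag{12}$$

This proves (10). It follows that $p$ and $y$ are bounded, and so is $\tilde u_k=p_{k+n}-g(\mathbf p_k)-d_k$. Lemma 5 then gives $o_k\to0$.

First apply (7) with $c=\infty$. Together with (6) and (12), it gives

$$\limsup_k|p_k-\sigma_k|\le\Gamma_\varepsilon+\bar v<3\Gamma_\varepsilon.$$

For all large $k$, we may therefore apply (7) with $c=3\Gamma_\varepsilon$. This yields $\limsup_k|p_k-\sigma_k|\le R_{m,\varepsilon}+\bar v$. Since $\|\mathbf e(t_k)\|_O=\|\mathbf p_k-\boldsymbol\sigma_k\|_\infty$, (11) follows. The Euclidean bounds follow from (3). ∎

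In the setting of [1], the ultimate bound thus tends to $R+\bar v\le(\ell^n+1)\bar v$ as the design is refined. It requires no condition like (1) and contains no term $\beta\bar P$.

**Remark 1.** The offline data determine the safety tube (10). If $\mathbb X$ contains this tube and the first $2n-1$ states, the trajectory never leaves $\mathbb X$.

**Remark 2.** The controller of [1] uses measurements only up to time $k-1$. To impose the same delay, regard (4) as a recursion of order $n+1$ that ignores its oldest argument. The analysis uses only the form (4), so it applies with $n+1$ in place of $n$.

### 3.3 Tracking Control with Few Violations

Algorithm 1 may visit a number of cells that is exponential in $m$. A finite model set gives a much smaller bound on the number of violations, provided that we accept the largest radius in the set.

For a model $h$, let $C_k(h;b,c)$ be the set of all $\tau$ for which there is a sequence $(q_i)_{i=k-m}^{k+n-1}$ with $|q_i-\sigma_i|\le c$ and

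$$|q_i-y_i|\le\bar v\ \ (i\le k),\qquad|q_{i+n}-h(\mathbf q_i)-\tilde u_i|\le b\ \ (i<k),\qquad|\tau-h(\mathbf q_k)|\le b.$$

The difference of two such sequences, completed by the difference of their values $\tau$, satisfies (5) with $a=\bar v$. Hence

$$\operatorname{diam}C_k(h;b,c)\le2\varrho_{m,k}(h;\bar v,b,c).\tag{13}$$

Let $\mathcal G$ be a finite set of $\ell$-Lipschitz models. For $h\in\mathcal G$, let $c_{k,h}$ be the average of the infimum and supremum of $C_k(h;\bar d+\varepsilon,2E)$, or $0$ if this set is empty. Put

$$\bar\varrho_k=\max_{h\in\mathcal G}\varrho_{m,k}(h;\bar v,\bar d+\varepsilon,2E)\le\Gamma(\bar v,\bar d+\varepsilon).$$

> **Algorithm 2: Weighted median estimate**
>
> Keep one weight vector on $\mathcal G$ for each residue class modulo $n$, with all weights initially $1$. For $k<k_0=m+2n-1$, return $c_k=\tilde\tau_k$. For $k\ge k_0$, use the vector of the class of $k$.
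>
> 1. Give each of the two points $c_{k,h}\pm\bar v$ the weight of $h$. Return a weighted median $c_k$ of all these points.
> 2. When $z_k$ arrives, update the vector before using it again:
>    - If $z_k>c_k+\bar\varrho_k$, double the weights with $c_{k,h}>c_k+\bar v$ and set those with $c_{k,h}\le c_k-\bar v$ to zero.
>    - If $z_k<c_k-\bar\varrho_k$, double the weights with $c_{k,h}<c_k-\bar v$ and set those with $c_{k,h}\ge c_k+\bar v$ to zero.

**Theorem 2.** Let Assumption 1 hold, and suppose that $\sup|g-h^*|\le\varepsilon$ for some $h^*\in\mathcal G$. Then (8) with Algorithm 2 satisfies (10), and

$$|p_{k+n}-\sigma_{k+n}|\le\bar\varrho_k+\bar v\tag{14}$$

holds for all but at most $n\log_2|\mathcal G|$ times $k\ge k_0$.

*Proof.* Inequality (12) holds for any $c_k$, so (10) remains valid. The true trajectory therefore shows that $\tau_k\in C_k(h^*;\bar d+\varepsilon,2E)$ for $k\ge k_0$. By (13),

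$$|\tau_k-c_{k,h^*}|\le\bar\varrho_k.\tag{15}$$

Fix a residue class, and let $W$ denote weight. The points strictly above $c_k$ carry at most half of the total $2W(\mathcal G)$. That is,

$$W\{h:c_{k,h}>c_k+\bar v\}+W\{h:c_{k,h}>c_k-\bar v\}\le W(\mathcal G).$$

Equivalently, $W\{h:c_{k,h}>c_k+\bar v\}\le W\{h:c_{k,h}\le c_k-\bar v\}$. The first update thus adds no more weight than it removes. The same holds for the second by symmetry, so $W(\mathcal G)\le|\mathcal G|$ at all times.

The weight of $h^*$ is never set to zero. Indeed, $c_{k,h^*}\le c_k-\bar v$ and (15) imply $z_k\le\tau_k+\bar v\le c_k+\bar\varrho_k$. The other case is symmetric.

Suppose that (14) fails. By (12) and symmetry, we may assume $\tau_k>c_k+\bar\varrho_k+\bar v$. Then $z_k>c_k+\bar\varrho_k$, and (15) gives $c_{k,h^*}>c_k+\bar v$. Hence the weight of $h^*$ doubles. This can happen at most $\log_2|\mathcal G|$ times in each class. ∎

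For the squared exponential kernel, the RKHS ball has uniform metric entropy $O(\log^{n+1}(1/\varepsilon))$ on a cube [14]. Choose a smallest $T^{1-n}\varepsilon$-net within the set

$$\{\phi:\|\phi\|_\kappa\le B,\ |\phi-\mu|\le\epsilon_0\text{ on }\mathbb X\}.$$

Extend its members as in Section 2.2, and let $\mathcal G$ consist of the resulting functions $g_\phi$. Here $L_f$ and $\ell$ are chosen to be valid for the whole ball. Then (14) has $O(\log^{n+1}(1/\varepsilon))$ violations. We make no claim that Algorithm 2 is computationally efficient.

### 3.4 Optimality of the Performance Guarantee

Let $V$ be the optimal ultimate error when the model is known:

$$V=\inf_{\text{controllers knowing }f}\ \sup_{\mathbf x(t_0),\,v,\,d}\ \limsup_k|p_k-\sigma_k|.$$

If $g$ is continuously differentiable near the closure of the reference, set $(\mathcal L\delta)_i=\delta_{i+n}-\nabla g(\boldsymbol\sigma_i)^T\boldsymbol\delta_i$. Consider the linear programs

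$$\gamma_{m,k}(\eta)=\max\{\delta_{k+n}:\ |\delta_i|\le1,\ |(\mathcal L\delta)_i|\le\eta\text{ for }k-m\le i\le k\},$$

and put $\gamma(\eta)=\inf_m\limsup_k\gamma_{m,k}(\eta)$.

**Theorem 3.** For Lipschitz plants and bounded references, the following statements hold.

**(a)** Always $V\le R$. Suppose that $g$ is continuously differentiable near the closure of the reference and that $\bar d=\eta\bar v$, with $\eta\ge0$ fixed. Then $R\le(\gamma(\eta)+o(1))\bar v$ as $\bar v\to0$. If $\eta>0$, then

$$\lim_{\bar v\to0}\frac V{\bar v}=\lim_{\bar v\to0}\frac R{\bar v}=\gamma(\eta).$$

**(b)** For every $g$, every reference and every controller, one of the two plants $\mathbf q\mapsto g(\mathbf q\mp\bar v\mathbf 1)\pm\bar v$ has an admissible trajectory with $d=0$ and $\limsup_k|p_k-\sigma_k|\ge\bar v$.

**(c)** Let $n\ge2$, $\bar d=0$, $\lambda>1$ and $\theta\in(0,1)$. For all sufficiently small $\bar v>0$, there are a periodic reference and two smooth Lipschitz plants, both with $R=\lambda^n\bar v$, with the following property. For every controller, one of the plants has an admissible trajectory with

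$$\limsup_k|p_k-\sigma_k|\ge(1-\theta)(R+\bar v).$$

In (b) and (c), the controller may know both candidate plants. They differ by a bounded function, so they satisfy Assumption 1 with a common $\mu$.

*Proof of (a).* **The known-model controller.** For $k\ge m$, use (8) with $\hat\tau_k$ equal to the average of the infimum and supremum of $C_k(g;\bar d,\infty)$. This set contains $\tau_k$, so the error is at most $\Gamma_0$ by (6) and (13).

By Lemma 1, each sequence $q$ defining this set lies within $2\Gamma_0$ of $p$. For large $k$, the set therefore equals $C_k(g;\bar d,3\Gamma_0)$. Applying (13) again gives $V\le R_{m,\varepsilon}$ for all $m$ and $\varepsilon$.

**Upper bound on $R$.** Let

$$\omega(c)=\sup\{\|\nabla g(\mathbf q)-\nabla g(\boldsymbol\sigma_i)\|_1:\ i\ge0,\ \|\mathbf q-\boldsymbol\sigma_i\|_\infty\le c\}.$$

This is defined for small $c$ and tends to zero with $c$. Write $\Gamma=\Gamma(a,b)$. Any pair in Definition 1 with $h=g$ satisfies $|(\mathcal L\delta)_i|\le2b+2\Gamma\omega(c+2\Gamma)$. Dividing $\delta$ by $2a$ gives

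$$\varrho_{m,k}(g;a,b,c)\le a\,\gamma_{m,k}\!\left(\frac{b+\Gamma\,\omega(c+2\Gamma)}a\right).\tag{16}$$

Take $\varepsilon=\theta\bar v/2$ with $\theta>0$. For small $\bar v$, (16) implies

$$R\le R_{m,\varepsilon}\le(1+\theta)\,\bar v\,\limsup_k\gamma_{m,k}(\eta+\theta).\tag{17}$$

To remove $\theta$, let $\delta$ be feasible for $\gamma_{m,k}(\eta+\theta)$. Solve $\mathcal L\delta'=\frac\theta{\eta+\theta}\mathcal L\delta$ on the window, with the first $n$ entries of $\delta'$ equal to zero. Since $\|\nabla g\|_1\le\ell$, we have $|\delta_i'|\le A_m\theta$, where $A_m=\sum_{j=0}^m\ell^j$. Thus $(\delta-\delta')/(1+A_m\theta)$ is feasible for $\gamma_{m,k}(\eta)$, and

$$\gamma_{m,k}(\eta+\theta)\le(1+A_m\theta)\gamma_{m,k}(\eta)+A_m\theta.\tag{18}$$

Insert (18) into (17), and let $\bar v\to0$, $\theta\to0$ and $m\to\infty$ in this order. This gives $\limsup_{\bar v\to0}R/\bar v\le\gamma(\eta)$.

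**Lower bound on $V$.** Let $\eta>0$, $\theta\in(0,1)$ and $G=\Gamma(1,\eta)$. By Lemma 1, feasible sequences are bounded by $G$. In particular, $\gamma(\eta)\le G$. Fix $m\ge n-1$ with $n\ell G/(m+1)\le\theta\eta/2$.

For infinitely many $k$, there is a feasible $\delta$ with $\delta_{k+n}\ge\gamma(\eta)-\theta$. For such $k$, define

$$\chi_i=\frac{\max\{0,\ i-(k-m+n-1)\}}{m+1},\qquad\delta_i'=(1-\theta)\chi_i\delta_i.$$

The first $n$ entries of $\delta'$ vanish, and $\chi_{k+n}=1$. Since $\chi$ changes by at most $n/(m+1)$ in $n$ steps,

$$|(\mathcal L\delta')_i|\le(1-\theta)\eta+\frac{n\ell G}{m+1}\le(1-\theta/2)\eta.$$

Take $\bar v$ so small that $G\omega(2G\bar v)\le\theta\eta/2$.

Fix any controller and initial state. Suppose that $v_i$ and $d_i$ have been chosen for $i\le K$. Let $p$ be the continuation with $v_i=d_i=0$ for $i>K$, and select one of the above times $k>K+m$.

If $|p_i-\sigma_i|>G\bar v$ for some $i\in[k-m,k+n]$, keep this continuation. Otherwise, for $k-m\le i\le k$, replace the noise and disturbance by

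$$v_i=\mp\bar v\delta_i',\qquad d_i=\pm\bar v\delta_{i+n}'-g(\mathbf p_i\pm\bar v\boldsymbol\delta_i')+g(\mathbf p_i).$$

These values are admissible, since $|v_i|\le\bar v$ and

$$|d_i|\le(1-\theta/2)\eta\bar v+G\bar v\,\omega(2G\bar v)\le\bar d.$$

By induction, the measurements and inputs through time $k$ are unchanged, while the output becomes $p_i\pm\bar v\delta_i'$ on the window. For one sign, the error at time $k+n$ is at least $\bar v\delta_{k+n}'$.

In both cases, an error of at least $(1-\theta)(\gamma(\eta)-\theta)\bar v$ occurs after time $K$. Repeating the construction with $K=k+n$ produces infinitely many such errors on one trajectory. Letting $\bar v\to0$ and then $\theta\to0$ proves (a). ∎

*Proof of (b).* Let $p$ be the closed-loop output of $g$ with $v=d=0$. Then $p\pm\bar v$ solves the corresponding shifted plant with the same inputs. The noise $v_k=\mp\bar v$ gives the same measurements. At each time, one of these two outputs is at least $\bar v$ from the reference, and one sign has this property infinitely often. ∎

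*Proof of (c).* **The plants.** Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Put $\ell=\lambda+(1+\lambda)\sup|\varphi'|$. Let $\bar v\le1/(18\ell^n)$ and $\nu=(1-\theta)\bar v$. The functions

$$g_\pm(\mathbf p_k)=\lambda p_{k+n-1}\pm\nu\big(\varphi(p_{k+n-1})-\lambda\varphi(p_{k+n-2})\big)$$

are smooth and $\ell$-Lipschitz. Choose an integer $M$ with $\lambda^{-M}\le\theta$. Set $\sigma_k=1$ when $M+n$ divides $k$, and $\sigma_k=0$ otherwise.

For small $\varepsilon$, the entries $q_i$ and $q_i+\delta_i$ in the definition of $R_{m,\varepsilon}$ lie within $5\Gamma_\varepsilon\le1/3$ of $\sigma_i$, where $\varphi$ is constant. The second constraint in (5) then reads $|\delta_{i+n}-\lambda\delta_{i+n-1}|\le2\varepsilon$. Hence $R\le\lambda^n\bar v$. The choice $q=\sigma$, $\delta_i=2\bar v\lambda^{i-k}$ gives equality.

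For either plant, $\zeta_k=p_k\mp\nu\varphi(p_{k-1})$ satisfies

$$\zeta_{k+n}=\lambda\zeta_{k+n-1}+\tilde u_k.$$

Use initial states with $p_0=\zeta_0=\dots=\zeta_{n-2}=0$ and $\zeta_{n-1}=\alpha$. For equal $\alpha$ and equal inputs, the plants share $\zeta$, and $|p_k-\zeta_k|\le\nu$ for both.

**The measurement sequence.** We inductively fix $y_0,\dots,y_K$ and a nondegenerate closed interval $J$, such that these measurements are admissible for both plants and every $\alpha\in J$. Start with $K=n-1$, zero measurements, and $J=[-\theta\bar v,\theta\bar v]$.

Given $K$ and $J$, take $\alpha$ at the center of $J$ and continue the loop with $y_i=\zeta_i$ for $i>K$. Choose $k>K+M$ with $\sigma_{k+n-1}=1$, so large that $\alpha\pm\nu\lambda^{n-1-k}$ lie in the interior of $J$. Note that $\sigma_i=0$ for $k-M\le i\le k+n-2$.

*Case 1: $|\zeta_i-\sigma_i|>1/6$ for some $i\in[k-M,k+n-1]$.* Keep this continuation through time $k+n$. For both plants, the noise after time $K$ is at most $\nu<\bar v$. The error at time $i$ exceeds $1/6-\bar v\ge(\lambda^n+1)\nu$.

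*Case 2: no such $i$ exists.* Let $\varsigma\in\{\pm1\}$ satisfy $\varsigma(\zeta_{k+n}-\sigma_{k+n})\ge0$. Keep the measurements through time $k$, and add $\varsigma\nu\lambda^{n-1-k}$ to $\alpha$. The inputs through time $k$ are unchanged, so $\zeta_i$ becomes

$$\zeta_i'=\zeta_i+\varsigma\nu\lambda^{i-k},\qquad n-1\le i\le k+n.$$

Set $y_i=\zeta_i'$ for $k<i\le k+n$. On $[k-M,k+n-1]$, both plants satisfy $|p_i-\sigma_i|\le1/6+(\lambda^n+1)\nu\le1/3$, and therefore $\varphi(p_i)=\sigma_i$.

For both plants, the noise $|y_i-p_i|$ is strictly below $\bar v$ on $(K,k+n]$:

- For $K<i\le k-M$, it is at most $(1+\theta)\nu=(1-\theta^2)\bar v$.
- For $k-M<i\le k$, it is at most $\nu$, because $\varphi(p_{i-1})=0$.
- For $k<i\le k+n$, it is at most $\nu$, because $y_i=\zeta_i'$.

The plant with sign $\varsigma$ has $\varphi(p_{k+n-1})=1$. Hence

$$\varsigma(p_{k+n}-\sigma_{k+n})=\varsigma(\zeta_{k+n}-\sigma_{k+n})+\lambda^n\nu+\nu\ge(\lambda^n+1)\nu.$$

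In either case, freeze the measurements through time $k+n$, which also freezes the inputs. The outputs depend continuously on $\alpha$. We can thus shrink $J$ to a nondegenerate closed interval around the chosen $\alpha$, on which the noise remains admissible and the exhibited error decreases by at most $1/k$. Set $K=k+n$ and repeat.

The nested intervals have a common point. For this $\alpha$, the infinite measurement sequence is admissible for both plants. One plant incurs the exhibited error at infinitely many stages. Its ultimate error is at least $(\lambda^n+1)\nu=(1-\theta)(R+\bar v)$. ∎

Part (c) shows that the state uncertainty $R$ and the model uncertainty $\bar v$ can add in full. Thus neither coefficient in $R+\bar v$ can be reduced, and the sum cannot be replaced by a maximum.

Parts (a) and (b) also give conclusions for individual continuously differentiable plants as $\bar v\to0$:

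- If $\eta>0$, then $R+\bar v=V+\bar v+o(\bar v)$. This is asymptotically within a factor of two of $\max\{V,\bar v\}$, a lower bound for any controller that must handle $g$ and its two shifts.
- If $\bar d=0$ and the recursion $\mathcal L\delta=0$ is uniformly exponentially stable, then $\gamma(0)=0$. Hence $R+\bar v=(1+o(1))\bar v$, which matches (b).

**Remark 3.** For $n\ge2$, the plants in (b) correspond to $f(x_1\mp\bar v,x_2,\dots,x_n)$. For a translation-invariant kernel on $\mathbb R^n$, they have the same RKHS norm as $f$. The plants in (c) are smooth, so their restrictions to a ball belong to every Matérn RKHS.

**Remark 4.** Algorithm 2 reaches the same leading constant when the offline model is accurate. Take the squared exponential kernel, the set $\mathcal G$ of Section 3.3, and a reference in a compact subset of the interior of $\mathbb X$. Near the reference, the models have uniformly bounded second derivatives and differ from $g$ by $O(\epsilon_0)$. Difference quotients with step $\sqrt{\epsilon_0}$ show that their gradients differ from $\nabla g$ by $O(\sqrt{\epsilon_0})$. Hence (16) holds for every model, with $\omega$ increased by that amount.

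Let $\bar d=\eta\bar v$ and $\theta>0$. By (18), suitable fixed values of $m$ and $\varepsilon/\bar v$ give $\limsup_k\bar\varrho_k\le(\gamma(\eta)+\theta)\bar v$ whenever $\bar v$ and $\epsilon_0$ are small enough, regardless of their ratio. The number of violations of (14) is then $O(\log^{n+1}(1/\bar v))$.

## 4 Example

We evaluate the guarantees analytically for the benchmark of [1], where $n=2$, $T=0.2$, $\bar v=0.01$, $\bar d=0$ and

$$f(\mathbf x)=0.5(\sin(0.2x_1)-1)+\frac1{1+e^{x_2}}.$$

Although [1] reports that (1) holds here, it fails for the stated gains. The matrix $\tilde{\mathbf A}$ has the eigenvalue $0.8$. For a corresponding unit eigenvector $\mathbf a$, the Lyapunov equation gives $0.36\,\mathbf a^T\mathbf P\mathbf a\ge\underline\lambda(\mathbf Q)$. Therefore

$$\|\tilde{\mathbf A}^T\mathbf P\|\ge0.8\,\mathbf a^T\mathbf P\mathbf a>2.2\,\underline\lambda(\mathbf Q).$$

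Since $|\partial_2f|=1/4$ at $x_2=0$, we have $L_f\ge1/4$. Thus $\xi_0<0$ for every $\mathbf Q$.

Theorem 1 applies even with $\mu=0$, because $f$ is bounded and Lipschitz. To estimate the radius, put $a=\bar v+\varepsilon$ and $D_i=\delta_{i+1}-\delta_i$. Since $|\partial_1f|\le0.1$ and $|\partial_2f|\le1/4$, condition (5) gives

$$|D_{k-m}|\le4a,\qquad|D_{i+1}|\le\tfrac14|D_i|+0.04a+2\varepsilon\quad(k-m\le i\le k).$$

Using $\delta_{k+2}=\delta_k+D_k+D_{k+1}$, we obtain

$$R_{m,\varepsilon}\le a+4^{1-m}a+\tfrac43(0.04a+2\varepsilon).$$

For $m=5$ and $\varepsilon=10^{-4}$, this is below $0.011$. Hence, for every bounded reference and without offline data,

$$\limsup_k|x_1(t_k)-s_1(t_k)|<0.021,\qquad\limsup_k\|\mathbf e(t_k)\|<0.22.$$

By Theorem 3(b), no controller guarantees an ultimate output error below $0.01$ for both shifts of this plant.

## 5 Conclusion

For the system class of [1], neither a small-gain condition nor a persistent regression error is necessary. KRR supplies a safety tube, and an online midrange estimate brings the ultimate bound on the tracking and observation errors arbitrarily close to $R+\bar v$ in the norm $\|\cdot\|_O$. For $n\ge2$, this sum is sharp for tracking. The sharpness is a worst-case statement in this norm, so particular plants may admit smaller errors. Theorem 1 gives no settling time, and an efficient implementation with the violation bound of Theorem 2 is left open.

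## References

[1] Z. Yang, X. Dai, W. Yang, B. İlgen, A. Anžel, and G. Hattab, "Kernel-based learning for safe control of discrete-time unknown systems under incomplete observations," arXiv:2405.00822, 2024.

[2] E. T. Maddalena, P. Scharnhorst, and C. N. Jones, "Deterministic error bounds for kernel-based learning techniques under bounded noise," *Automatica*, vol. 134, 109896, 2021.

[3] Y. Jang, H. Chang, H. Park, H. Jang, T. Tanaka, and H. Shim, "Inverse learning-based output feedback control of nonlinear systems with verifiable guarantees," arXiv:2603.10292, 2026.

[4] W. Liu, Y. Li, G. Wang, and L. Xie, "Data-driven kernel-based predictive control with stability and robustness guarantees," arXiv:2607.02851, 2026.

[5] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automatic Control*, vol. 45, pp. 2203–2217, 2000.

[6] J.-P. Calliess, "Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control," arXiv:1701.00178.

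[7] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055, 2021.

[8] V. F. Sokolov, "Adaptive optimal tracking of a discrete-time minimum-phase plant under output uncertainty" (in Russian), *Avtomatika i Telemekhanika*, no. 8, 2021.

[9] M. Milanese and C. Novara, "Unified set membership theory for identification, prediction and filtering of nonlinear systems," *Automatica*, vol. 47, pp. 2141–2151, 2011.

[10] M. Lauricella and L. Fagiano, "Data-driven filtering for linear systems using set membership multistep predictors," arXiv:2008.11994, 2020.

[11] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, pp. 212–261, 1994.

[12] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[13] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

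[14] D.-X. Zhou, "The covering number in learning theory," *Journal of Complexity*, vol. 18, pp. 739–767, 2002.
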